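\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ph}{\mathrm{Ph}}

\title{Escaping Every Local Minimum in One Shuffled Pass:\\ Incremental Reshaped Wirtinger Flow\\ and General Stochastic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether stochastic algorithms efficiently escape the local minima of an empirical loss, a question raised by Zhang, Zhou, Liang and Chi for phase retrieval. A local minimum depends on all of the data, so guarantees for random initialization or for fresh samples do not apply to it. We show that one shuffled pass removes this dependence. For Gaussian models in dimension $n$, and for any rotation-equivariant incremental algorithm with nondegenerate sampling noise, high-probability guarantees for fresh samples remain valid on a fixed data set, \emph{simultaneously for all starting points}. The price is $O(n\log n)$ extra samples and steps, and this number of steps is optimal in order. The update may be an arbitrary measurable map, provided that the iterates carry a polynomially small round-off noise. For real phase retrieval no such noise is needed. With $m\asymp n\log n$ measurements, the amplitude loss has strict local minima that trap reshaped Wirtinger flow, while its shuffled incremental version reaches accuracy $\epsilon$ in $O(n\log(n/\epsilon))$ steps from every point of polynomially bounded norm. We also give applications to complex phase retrieval and to nonsmooth single-index problems.
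\end{abstract}

\section{Introduction}

In many imaging systems only the magnitudes of linear measurements can be recorded. This leads to the following problem, which is also a standard test case for nonconvex optimization.

\begin{problem}\label{pb}
Let $\F$ be $\R$ or $\C$. Recover $x\in\F^n$, up to a global phase, from
\[
y_i=|a_i^*x|,\qquad i=1,\dots,m,
\]
where the $a_i$ are known independent standard Gaussian vectors.
\end{problem}

Zhang, Zhou, Liang and Chi \cite{rwf} proposed to minimize the amplitude loss
\begin{equation}\label{eq:loss}
\ell(z)=\frac1{2m}\sum_{i=1}^m\big(|a_i^*z|-y_i\big)^2
\end{equation}
by gradient descent, called \emph{reshaped Wirtinger flow} (RWF), or by its incremental version (IRWF). They analyzed both after a spectral initialization, and they identified the Kaczmarz method of \cite{wei} as IRWF with step size $1/\|a_i\|^2$. In their experiments, the batch method without this initialization was often caught in local minima, whereas the incremental method was not. They closed by asking for a proof that stochastic methods efficiently escape actual local minima, as opposed to saddle points.

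The obstacle is statistical dependence. If the starting point is independent of the data, then the first pass sees fresh samples, and rotation invariance reduces the algorithm to a two-dimensional Markov chain \cite{tv-online}. A local minimum is a function of every sample, so no sample is fresh once we start there. The usual remedy is uniform concentration of gradients and Hessians. It is not available here, because the empirical and population landscapes really are different. This paper develops a substitute.

\subsection{Our Contribution}

We analyze algorithms that read the data in a uniformly random order, as is common in practice. The starting point may be chosen by an adversary who knows the signal and all the data, but not the order.

\begin{itemize}
\item Our main result is a transfer theorem (Theorem~\ref{th:transfer}). After $O(n\log n)$ steps, any rotation-invariant event that is sufficiently rare under fresh samples is also rare on the shuffled data set, for all starting points at once. The theorem allows several parameter vectors, arbitrary label noise and arbitrary measurable updates, with a polynomially small round-off noise. The order $n\log n$ cannot be reduced.

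\item For real phase retrieval with $m\ge Cn\log n$, shuffled IRWF converges geometrically from every point of polynomially bounded norm, with no added noise (Theorem~\ref{th:real}). At this sample size the loss has strict local minima from which RWF never moves (Theorem~\ref{th:minima}).

\item We obtain similar guarantees for complex phase retrieval (Theorem~\ref{th:complex}) and for single-index problems with bounded, possibly discontinuous, gradients (Theorem~\ref{th:single}). For the latter, the assumptions concern only the population.
\end{itemize}

This answers the question of \cite{rwf} for shuffled data and $m\ge Cn\log n$. The experiments in \cite{rwf} use a constant ratio $m/n$, and IRWF is defined there by sampling with replacement. We do not prove escape in those settings.

\subsection{Connection to Related Work}

Local convergence of the Kaczmarz method with $O(n)$ measurements was proved in \cite{jg,tv-local} for real signals and in \cite{hw} for complex signals. Global results include gradient descent on the smooth intensity loss from a random point \cite{ccfm}, and approximate message passing from a random point \cite{csx}. Closest to us, Tan and Vershynin \cite{tv-online} showed that the real Kaczmarz method converges from any point when each step uses a fresh sample. Online stochastic gradient descent (SGD) for general single-index problems was analyzed in \cite{bgj}. In these global results the starting point is independent of the samples that follow. Our Lemma~\ref{lem:drift} is a Lyapunov version of the drift analysis in \cite{tv-online}, extended to the complex case.

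For smooth losses, a benign population landscape is inherited by the empirical loss \cite{mbm}, and noisy gradient methods escape its saddles \cite{ge}. For nonsmooth losses this inheritance can fail \cite{wdj}. The authors of \cite{chlw} point out that \eqref{eq:loss} has spurious minima, and they remove them by changing the loss. The phenomenon in Theorem~\ref{th:minima} is thus not new, but we include a proof for the range of $m$ that we need. Escape from empirical local minima was studied in \cite{zlc,jlgj} by means of Langevin noise or explicit smoothing. Those results require the empirical and population losses to be uniformly within an inverse power of $n$. The view that the noise of SGD acts as a smoothing appears in \cite{kly}.

Our proof uses Hoeffding's device of averaging over disjoint subsamples \cite{hoeffding}, and the Brascamp--Lieb inequality on compact groups of Barthe, Cordero-Erausquin, Ledoux and Maurey \cite{bclm}. Moments of order $n$ were used to control data-dependent states in the memory lower bounds of \cite{ssv}.

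\subsection{Paper Organization and Notations}

Section~\ref{sec:pr} treats phase retrieval. Section~\ref{sec:general} presents the general theorem, and Section~\ref{sec:conclusion} concludes. Full proofs are in the appendices.

We take $\|x\|=1$, which loses no generality in Problem~\ref{pb}, and let $\dist(z,x)=\min_{|w|=1,\,w\in\F}\|z-wx\|$. We write $\ph(u)=u/|u|$, with $\ph(0)=1$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. Positive constants $c,C$ may depend on the fixed parameters of a statement and may change between lines. The dimension $n$ is always sufficiently large.

\section{Incremental Reshaped Wirtinger Flow from Any Point}\label{sec:pr}

Algorithm~\ref{alg} is IRWF with the Kaczmarz step size, a shuffled order and no initialization stage.

\begin{algorithm}[h]
\caption{Shuffled IRWF}\label{alg}
\textbf{Input}: $\{(a_i,y_i)\}_{i=1}^m$ and a point $z^{(0)}$, which may depend on the data.\\
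\textbf{Gradient loop}: in each pass, draw a new uniformly random order of the samples. If $i$ is the next index, let
\begin{equation}\label{eq:step}
z^{(t+1)}=z^{(t)}-\Big(a_i^*z^{(t)}-y_i\,\ph(a_i^*z^{(t)})\Big)\frac{a_i}{\|a_i\|^2}.
\end{equation}
\end{algorithm}

\subsection{Local Minima of the Amplitude Loss}

Local minima persist even when $m/n$ grows polynomially.

\begin{theorem}\label{th:minima}
Let $\F=\R$ and $4n\le m\le n^{5/4}$. With probability $1-o(1)$, the loss \eqref{eq:loss} has a strict local minimizer $z_*$ with $|x^Tz_*|=o(1)$. RWF with any step size $0<\mu\le0.8$ converges to $z_*$ from every point within distance $n^{-3}$ of it.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:minima}.
\end{proof}

\subsection{Why Shuffling Helps}

We first give some intuition. Near the hyperplane $x^\perp$, the correlation $s=x^*z$ has a population drift proportional to $s$. Over $n$ steps it also receives sampling noise of size $n^{-1/2}$. At a badly chosen point, the empirical drift differs from the population drift by about $\sqrt{n/m}$. A worst-case bound on this difference would therefore need $m\gtrsim n^2$.

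However, every $O(n)$ steps turn the part of the iterate orthogonal to $x$ through a constant angle, in a direction decided by the order. A starting point can be adapted to the data, but it cannot be adapted to all of these directions at once. It holds about $n\log n$ relevant bits about the data, and a constant fraction of them is lost in each round. After $O(\log n)$ rounds the unread samples are almost as good as fresh ones.

\subsection{Global Geometric Convergence}

\begin{theorem}\label{th:real}
Let $\F=\R$ and fix $\alpha\ge2$. There are $C,c>0$ such that the following holds with $t_0=\lceil Cn\log n\rceil$ and $4t_0\le m\le n^\alpha$. With probability at least $1-n^{-\alpha}$ over the data, for every $z^{(0)}$ with $\|z^{(0)}\|\le n^\alpha$, Algorithm~\ref{alg} satisfies
\[
\dist(z^{(t)},x)\le n^{-\alpha}\Big(1-\frac cn\Big)^{t-t_0}\qquad\text{for all }t\ge t_0,
\]
with probability at least $1-n^{-\alpha}$ over the orders.
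\end{theorem}
\begin{proof}
See Appendix~\ref{app:real}.
\end{proof}

Every local minimizer of \eqref{eq:loss} satisfies $\sum_i|a_i^*z|^2\le\sum_iy_i^2$, so its norm is $O(1)$. Hence all of them are covered, including $z_*$.

In the complex case we allow a small perturbation. By \emph{round-off noise of level $\delta$} we mean that $\delta G$ is added after each step. Here $G$ is an independent standard Gaussian vector or matrix, conditioned on $\|G\|_F\le n$. The level may be any fixed inverse power of $n$, however small.

\begin{theorem}\label{th:complex}
Let $\F=\C$ and fix $\alpha\ge2$. For every sufficiently large constant $B$ there is $C$ with the following property. Run Algorithm~\ref{alg} with round-off noise of level $n^{-B}$ and $m\ge Cn\log n$. With probability at least $1-n^{-\alpha}$ over the data, for every $z^{(0)}$ with $\|z^{(0)}\|\le n^\alpha$,
\[
\bbP\Big\{\min_{t\le Cn\log n}\dist(z^{(t)},x)\le n^{-\alpha}\ \Big|\ \text{data}\Big\}\ge1-n^{-\alpha}.
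\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:complex}.
\end{proof}

\section{General Incremental Algorithms}\label{sec:general}

\subsection{Model and Transfer Theorem}

Fix integers $k\ge0$ and $p\ge1$, and let $\cX\subset\F^n$ be a subspace of dimension $k$. The data are $m$ independent copies of $\xi=(a,y)$, where $a$ is standard Gaussian and the conditional law of $y$ depends only on the projection of $a$ onto $\cX$. The state is a matrix $Z\in\F^{n\times p}$, for instance the first layer of a network with $p$ neurons. It is updated by
\begin{equation}\label{eq:general}
Z^{(t+1)}=F(Z^{(t)},\xi_{t+1})+\delta G_{t+1},
\end{equation}
where $F$ is measurable and $\delta G_{t+1}$ is round-off noise. In the \emph{online} run, $\xi_1,\xi_2,\dots$ are fresh samples. In the \emph{shuffled} run, they are the given data in a uniformly random order.

Let $\G$ be the group of orthogonal (or unitary) maps that fix $\cX$ pointwise. It acts on samples by $U\xi=(Ua,y)$ and preserves their law. Let $Z^\perp$ be the projection of $Z$ onto $\cX^\perp$, and let $P_Z$ be the orthogonal projection onto the column span of $Z^\perp$. Finally, let $\cT$ be a $\G$-invariant set of states, usually the target of the algorithm. We make two assumptions, with constants $B\ge1$ and $\gamma>0$.

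\begin{itemize}
\item[(A1)] $F(UZ,U\xi)=UF(Z,\xi)$ for all $U\in\G$. Moreover $n^{-B}\le\delta\le1/n$, and $\|F(Z,\xi)\|_F\le n^B$ almost surely for $Z\notin\cT$.
\item[(A2)] For every $Z\notin\cT$ and every unit vector $e$ in the range of $P_Z$, the next online state $Z'$ satisfies
\[
\bbP\big\{\|P_{Z'}e\|^2\le1-\gamma/n\big\}\ge\gamma .
\]
\end{itemize}

Assumption (A2) says that outside the target, a step has a fair chance of turning the iterate through an angle of order $n^{-1/2}$. This is the usual size of a stochastic gradient step with learning rate of order $1/n$.

\begin{theorem}\label{th:transfer}
Assume (A1) and (A2), and fix $\alpha>0$. There are constants $C,K$, depending only on $\alpha,B,\gamma,k,p$, and a time $t_0\le Cn\log n$, such that the following holds. Let $\cE$ be a $\G$-invariant set of trajectories of $T$ steps whose online probability is at most $n^{-K}$ from every starting state. If
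\[
m\ge T+Cn\log n,
\]
then with probability at least $1-n^{-\alpha}$ over the data, the shuffled run satisfies
\[
\sup_{Z^{(0)}}\ \bbP\Big\{Z^{(t)}\notin\cT\text{ for all }t<t_0,\ \ (Z^{(t_0)},\dots,Z^{(t_0+T)})\in\cE\ \Big|\ \text{data}\Big\}\le n^{-\alpha}.
\]
\end{theorem}

\begin{proof}[Outline of the Proof]
The details are in Appendix~\ref{app:transfer}. Divide the first $t_0$ steps into blocks of $O(n)$ steps. Let $g_j(Z)$ be the probability of failure over the order, given the data, when $j$ blocks remain. We know only that $\E g_0(Z)$ is polynomially small for each fixed $Z$. To cover all starting points we need tail bounds of size $n^{-Cn}$.

We strengthen the bound one block at a time. The next block is equally likely to be any of four disjoint blocks, so $g_{j+1}(Z)$ is an average of means of four values of $g_j$. Such a mean is large only if one value is much larger, or if three values are nearly as large. By (A2), the corresponding states are almost orthogonal outside $\cX$. The Brascamp--Lieb inequality then shows that three of them fall in a set of measure $\varepsilon$ with probability at most $\varepsilon^{6/5}$. After a truncation, this gives
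\[
x_{j+1}\le500\,x_j,\qquad x_j=\sup_Z\E\Big[\Big(1+\frac{(12/11)^j}{q}\,g_j(Z)\Big)^q-1\Big],\qquad q\asymp n .
\]
For $j=0$ this quantity is essentially a first moment. For $j\asymp\log n$ it controls a moment of order $n$, which is enough.
\end{proof}

\begin{corollary}\label{cor}
Assume (A1) and (A2). Suppose that from every state the online run enters $\cT$ within $T$ steps with probability at least $1-1/n$. Let $T'=C(T+n\log n)$ and $m\ge T'$. Then with probability at least $1-n^{-\alpha}$ over the data, from every state the shuffled run enters $\cT$ within $T'$ steps with probability at least $1-n^{-\alpha}$.
\end{corollary}
\begin{proof}
Let $\cE$ be the set of trajectories of $\lceil K\rceil T$ steps that avoid $\cT$. By the Markov property its online probability is at most $n^{-K}$.
\end{proof}

\subsection{Nonsmooth Single-Index Problems}

Let $\F=\R$, and let $y$ have any fixed conditional law given $a^Tx$. Given a measurable function $\psi$ with $|\psi|\le1$, spherical SGD uses
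\begin{equation}\label{eq:sgd}
F(z,\xi)=\frac{\tilde z}{\|\tilde z\|},\qquad \tilde z=\hat z+\frac\eta n\,\psi(a^T\hat z,y)\big(a-(a^T\hat z)\hat z\big),\qquad \hat z=\frac z{\|z\|},
\end{equation}
with $F(0,\xi)=0$. For a unit vector $z$ with $x^Tz=s$, the population drift is
\[
d(s)=\E\big[\psi(a^Tz,y)(a^Tx-s\,a^Tz)\big].
\]

\begin{theorem}\label{th:single}
Fix $\kappa>0$ and $s_*\in(0,1)$. Suppose that $s\,d(s)\ge\kappa s^2$ and $\E\psi(a^Tz,y)^2\ge\kappa$ whenever $|s|\le s_*$. Fix $0<\eta\le\kappa$, $\alpha>0$ and a round-off level $n^{-B}$ with $B\ge4$. If $m\ge Cn\log n$, then with probability at least $1-n^{-\alpha}$ over the data, from every starting point shuffled SGD reaches $|x^T\hat z|\ge s_*$ within $Cn\log n$ steps, with probability at least $1-n^{-\alpha}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:single}.
\end{proof}

For example, the robust loss $\big||u|-y\big|$ for phase retrieval has $\psi=\ph(u)\ph(y-|u|)$. Its population value is $\frac2{\sqrt\pi}(\sqrt{1+s}+\sqrt{1-s}-\sqrt2)$, which gives $s\,d(s)\ge(1-s^2)s^2/\sqrt\pi$. The theorem therefore applies for every $s_*<1$. It still applies if each label is replaced by an independent outlier with any fixed probability less than one, since such labels contribute no drift.

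\subsection{Optimality of the Number of Steps}

The time $t_0$ in Theorem~\ref{th:transfer} cannot be $o(n\log n)$. Take $\F=\R$, $k=0$, $p=1$, $\cT=\{\|z\|>10\}$, $\delta=n^{-10}$ and $F(z,a)=(1-1/n)z+a/n$, clipped at norm $n$. Let $\cE$ be the event that $n$ consecutive steps avoid $\cT$ and satisfy
\[
\sum_t\big\langle nz^{(t+1)}-(n-1)z^{(t)},\,z^{(t)}\big\rangle\ge\sqrt n\log n .
\]
Up to negligible terms the sum is $\sum_ta_{t+1}^Tz^{(t)}$. Online it is a martingale, so $\cE$ has probability at most $e^{-c\log^2n}$.

Now let $t_0\le\frac1{10}n\log n$ and $t_0+n\le m\le n^{3/2}$, and start at $z^{(0)}=(mn)^{-1/2}\sum_ia_i$. The term $(1-1/n)^tz^{(0)}$ of the iterate contributes at least $cn^{9/10}\sqrt{n/m}\ge cn^{0.65}$ to the mean of the sum. The fluctuations are $O(\sqrt n)$, and the iterates avoid $\cT$ with high probability. So $\cE$ has probability $1-o(1)$.

\section{Conclusion}\label{sec:conclusion}

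For nonsmooth problems the empirical loss can have strict local minima that the population loss lacks. We have shown that under Gaussian designs, $O(n\log n)$ extra samples are enough for a shuffled stochastic algorithm to leave all of them. No description of these minima is needed, and it suffices to analyze the algorithm on fresh samples.

Our argument never reuses a sample before the escape is complete. Extending it to a constant ratio $m/n$ would require tracking what the iterate learns about the data from one pass to the next. It would also be interesting to replace rotation invariance by a property that holds for coded diffraction patterns.

\appendix
\bigskip
\noindent{\LARGE\textbf{Appendix}}

\section{Proof of Theorem~\ref{th:minima}: Existence of Local Minima}\label{app:minima}

Let $A$ have rows $a_i^T$, and let $v=Ax$. Let $\Pi$ be the projection onto $A(x^\perp)$, which is independent of $v$, and put $w=(I-\Pi)v$. The projection onto the range of $A$ is $\Pi'=\Pi+ww^T/\|w\|^2$. Set
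\[
L=\log n,\qquad \tau=\frac n{mL^3},\qquad \lambda=\frac{n\tau}{2mL}=\frac{\tau^2L^2}2 .
\]
Standard Gaussian, beta and binomial tail bounds give, with probability $1-o(1)$,
\begin{gather*}
\min_i\Pi_{ii}\ge\frac n{2m},\qquad \|w\|_\infty,\|y\|_\infty\le L,\qquad \|w\|^2\ge\frac m2,\qquad\|y\|^2\le2m,\\
\#\{i:y_i\le\tau\}\le\tau m .
\end{gather*}
For $\sigma\in\{\pm1\}^m$, let $\sigma y$ be the entrywise product and define
\[
f_0(\sigma)=\|\Pi(\sigma y)\|^2,\qquad f(\sigma)=\|\Pi'(\sigma y)\|^2,\qquad h(\sigma)=\sum_{i:\,y_i>\tau}w_i\sigma_iy_i .
\]
Then $|w^T(\sigma y)-h(\sigma)|\le\tau^2Lm=2\lambda m/L$. On the set $\Sigma=\{\sigma:|h(\sigma)|\le\lambda m/8\}$ we therefore have
\begin{equation}\label{eq:sandwich}
f_0\le f\le f_0+\frac{4h^2}m+\frac{16\lambda^2m}{L^2}\le f_0+\frac{\lambda|h|}2+\frac{16\lambda^2m}{L^2}.
\end{equation}

Choose a maximizer $\sigma^0$ of $f_0$ over $\{\pm1\}^m$ as a function of $(\Pi,y)$. Given $(\Pi,y)$, the signs of the $v_i$ are independent and uniform. The number $h(\sigma^0)$ is linear in these signs, and its squared coefficients sum to at most $2mL^2$. By Hoeffding's inequality, $|h(\sigma^0)|\le L^2\sqrt m$ with probability $1-o(1)$. This is $o(\lambda m)$, because $\sqrt m\le n^{5/8}$ and $\lambda m\ge n^{3/4}/(2L^4)$. In particular $\sigma^0\in\Sigma$.

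Let $\sigma$ maximize $f-\lambda|h|$ over $\Sigma$. Comparing it with $\sigma^0$ through \eqref{eq:sandwich} gives
\[
|h(\sigma)|\le2|h(\sigma^0)|+32\lambda m/L^2=o(\lambda m).
\]
Flipping one sign changes $h$ by at most $2L^2$, so every single flip stays in $\Sigma$. Put $u=\Pi'(\sigma y)$. Flipping sign $i$ changes $f$ by $4y_i(\Pi'_{ii}y_i-\sigma_iu_i)$. It changes $\lambda|h|$ by at most $2\lambda Ly_i\mathbf 1_{\{y_i>\tau\}}\le(n/m)y_i^2$. Maximality and $\Pi'_{ii}\ge n/(2m)$ yield
\[
\sigma_iu_i\ge\frac n{4m}\,y_i\qquad\text{for all }i .
\]

Define $z_*$ by $Az_*=u$. Then $x^Tz_*=w^T(\sigma y)/\|w\|^2=o(1)$. With probability $1-o(1)$ we also have $\min_iy_i\ge1/(mL)$ and $\max_i\|a_i\|\le2\sqrt n$. Hence $Az$ has sign pattern $\sigma$ throughout the ball of radius $n^{-3}$ around $z_*$. On this ball $\ell(z)=\|Az-\sigma y\|^2/(2m)$, a strictly convex quadratic with minimizer $z_*$. The eigenvalues of $A^TA/m$ lie in $[0.2,2.4]$ with probability $1-o(1)$. A gradient step with $0<\mu\le0.8$ thus contracts the ball towards $z_*$. \qed

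\section{Proof of Theorem~\ref{th:transfer}: The Transfer Theorem}\label{app:transfer}

\subsection{Two Geometric Lemmas}

Call a triple of states \emph{separated} if $\|P_{Z_i}P_{Z_j}\|\le1/8$ for $i\ne j$.

\begin{lemma}\label{lem:bl}
Let $(Z_1,Z_2,Z_3)$ be separated, let $U$ be uniform on $\G$, and let $f\ge0$ be measurable. Then
\[
\E\prod_{i=1}^3f(UZ_i)^{2/5}\le\prod_{i=1}^3\big(\E f(UZ_i)\big)^{2/5}.
\]
\end{lemma}
\begin{proof}
We use \cite[Theorem 6]{bclm}, which states the following. Consider a connected compact Lie group with a bi-invariant metric, and connected Lie subgroups $H_i$. Let $\Pi_i$ project the Lie algebra onto the orthogonal complement of the Lie algebra of $H_i$. If $\sum_id_i\Pi_i\preceq I$ with $d_i>0$, then $\int\prod_if_i^{d_i}\le\prod_i(\int f_i)^{d_i}$ for all right-$H_i$-invariant $f_i\ge0$, where the integrals are with respect to Haar probability measure.

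Apply this to $SO(\cX^\perp)$ or $U(\cX^\perp)$, with $H_i$ the stabilizer of $Z_i$. In the real case, passing to $SO(\cX^\perp)$ does not change the law of $(UZ_1,UZ_2,UZ_3)$, since $n>k+3p$. For a skew-adjoint $M$ we have $\Pi_iM=M-(I-P_{Z_i})M(I-P_{Z_i})$, so $\|\Pi_iM\|_F^2\le2\|P_{Z_i}M\|_F^2$. Separation gives $\sum_iP_{Z_i}\preceq\frac54I$. Hence $d_i=2/5$ is admissible.
\end{proof}

\begin{lemma}\label{lem:turn}
There are constants $C,c_0>0$, depending only on $\gamma,k,p$, with the following property. Let $N=\lceil Cn\rceil$, and let $Z_0,\dots,Z_J$, $J\ge N$, be a Markov chain with $\G$-equivariant transition kernels. If its first $N$ steps satisfy (A2), then
\[
\bbP\big\{Z_0,\dots,Z_{N-1}\notin\cT,\ \ \|P_{Z_0}P_{Z_J}\|>1/4\big\}\le e^{-c_0n}.
\]
\end{lemma}
\begin{proof}
Let $\Theta_t$ be the orthonormal basis obtained from $Z_t^\perp$ by Gram--Schmidt, omitting dependent columns. Write $\Theta_t=\Theta_{t-1}M_t+\Xi_t$ with $M_t=\Theta_{t-1}^*\Theta_t$. Then $\Xi_t^*\Xi_t=I-M_t^*M_t$, and
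\begin{equation}\label{eq:frames}
\Theta_0^*\Theta_J=M_1\cdots M_J+\sum_{t=1}^J\Theta_0^*\,\Xi_tM_{t+1}\cdots M_J .
\end{equation}
Put $\varepsilon=1/(8p)$, and let $e$ be a column of $\Theta_0$.

The corresponding row of $M_1\cdots M_J$ has norm $\|P_{Z_J}\cdots P_{Z_1}e\|$. The squared norm of $P_{Z_t}\cdots P_{Z_1}e$ never increases with $t$. While the chain is outside $\cT$, each of the first $N$ steps multiplies it by at most $1-\gamma/n$ with conditional probability at least $\gamma$. By the Chernoff bound, the probability of avoiding $\cT$ with fewer than $\gamma N/2$ such steps is at most $e^{-\gamma N/8}$. With at least that many, the row has norm at most $\varepsilon$ if $C$ is large.

For the sum in \eqref{eq:frames}, condition on the $\G$-orbits of all the pairs $(Z_{t-1},Z_t)$. This fixes every $M_t$. The law of the orbits after time $t$ depends on $Z_0,\dots,Z_t$ only through the orbit of $Z_t$. Hence, under this conditioning and given $Z_0,\dots,Z_{t-1}$, the law of $Z_t$ is still invariant under the stabilizer of $Z_{t-1}$.

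Fix a coordinate vector $f$, and put $f_t=M_{t+1}\cdots M_Jf$. Then $\Xi_tf_t$ is conditionally uniform on a sphere in a space of dimension at least $n-k-p$. Its squared radius is $\|f_t\|^2-\|f_{t-1}\|^2$, and these numbers sum to at most $1$. So $\sum_te^*\Xi_tf_t$ is a martingale sum that is sub-Gaussian with variance parameter $O(1/n)$. Its modulus exceeds $\varepsilon$ with probability at most $e^{-cn}$.

A union bound over rows and entries gives $\|\Theta_0^*\Theta_J\|\le\sqrt p\,\varepsilon+p\varepsilon\le1/4$.
\end{proof}

\subsection{The Main Estimate}

We prove a version in which an adversary may choose among a few successors after each block. This freedom will let us remove the round-off noise in Theorem~\ref{th:real}.

Let $n^{-B}\le\delta\le1/n$ and $\cB=\{Z:\|Z\|_F\le2n^B\}$. A \emph{block} $\beta$ consists of $N$ ordered samples and some independent noise matrices, the last of which is $G$. A \emph{test} $\omega$ consists of $T$ ordered samples and possibly some noise matrices. We are given two rules.
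\begin{itemize}
\item $\cF(Z,\beta)$ is a finite, possibly empty, list of states $W+\delta G$. The list of the $W$ does not depend on $G$, and $\|W\|_F\le n^B$.
\item $\phi(Z,\omega)\in\{0,1\}$ indicates failure of the test.
\end{itemize}
We require $\cF(UZ,U\beta)=U\cF(Z,\beta)$ and $\phi(UZ,U\omega)=\phi(Z,\omega)$ for $U\in\G$.

Put the data in random order and skip the first sample. Use the following samples to fill blocks $\beta_1,\dots,\beta_R$ and then $\omega$. A \emph{run} starts at $Y_0=W_0+\delta G_0$, where $\|W_0\|_F\le n^B$ and $W_0$ is any function of the data and the skipped sample. Each later state $Y_j$ is any function of these, of $G_0$, and of $\beta_1,\dots,\beta_j$. The run \emph{fails} if $Y_j\in\cF(Y_{j-1},\beta_j)$ for all $j\le R$ and $\phi(Y_R,\omega)=1$.

\begin{proposition}\label{prop}
There are constants $C,K$, depending only on $\alpha,B,c_0,k,p$, such that the following holds with $R=\lceil C\log n\rceil$. Suppose that for every $Z\in\cB$, with fresh samples,
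\begin{itemize}
\item[(a)] $\E\,|\cF(Z,\beta)|\le3$;
\item[(b)] $\E\,\#\{Z'\in\cF(Z,\beta):\|P_ZP_{Z'}\|>1/4\}\le e^{-c_0n}$;
\item[(c)] $\E\,\phi(Z,\omega)\le n^{-K}$.
\end{itemize}
If $m\ge1+4RN+T$, then with probability at least $1-n^{-\alpha}$ over the data, every run fails with conditional probability at most $n^{-\alpha}$.
\end{proposition}

\begin{proof}
\textbf{Step 1: independent successors are separated.} Fix $Z\in\cB$ and take three independent fresh blocks. We claim that the expected number of nonseparated triples, with one state from each list, is at most $e^{-c_1n}$ for some $c_1>0$.

By (a) and (b), it suffices to count triples with $\|P_ZP_{Z_i}\|\le1/4$ for all $i$. Apply to each block an independent uniform element of the stabilizer of $Z$. This does not change the joint law of the lists. Now
\[
\|P_{Z_i}P_{Z_j}\|\le\tfrac1{16}+\|P_{Z_i}(I-P_Z)P_{Z_j}\|.
\]
The last term is at most the overlap of two independent uniform subspaces of dimension at most $p$, in a space of dimension at least $n-k-p$. It exceeds $1/16$ with probability at most $e^{-cn}$. This proves the claim.

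\textbf{Step 2: a reference measure for orbits.} There are a probability measure $\nu$ and a number $M\le n^C$ such that
\begin{equation}\label{eq:dominate}
\E f(W+\delta G)\le M\int f\,d\nu
\end{equation}
for every $\G$-invariant $f\ge0$ and every $W$ with $\|W\|_F\le n^B$. Indeed, every orbit meets a fixed space of matrices of dimension $(k+p)p$. Take a $(\delta/n)$-net of polynomial size in the ball of radius $n^B$ of that space. Let $\nu$ be the law of $W'+\delta G'$, with $W'$ uniform on the net and $G'$ an unconditioned Gaussian matrix. By invariance we may assume that $W$ is within $\delta/n$ of a net point. Since $\|G\|_F\le n$, the density of $W+\delta G$ is at most a constant times the Gaussian density centered at that point. This gives \eqref{eq:dominate}.

\textbf{Step 3: truncated failure probabilities.} Let $q=\lfloor c_1n\rfloor$, and define
\[
\lambda_j=\frac{(12/11)^j}q,\qquad \Phi_j(h)=(1+\lambda_jh)^q-1 .
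\]
For a pool $D$ of $T+4jN$ samples we define $g_j(Z;D)\in[0,1]$ recursively, with $g_j=0$ outside $\cB$. Let $g_0(Z;D)$ be the mean of $\phi(Z,\omega)$ over the order of $D$ and the noise. Given $g_j$, put
\[
X_j(Z;D)=\int_\G\Phi_j\big(g_j(UZ;D)\big)\,dU,
\]
and call $D$ \emph{good} if $\int X_j(Z;D)\,d\nu(Z)\le1/(3M)$. To define $g_{j+1}(Z;D)$, split $D$ at random into four blocks $\beta^1,\dots,\beta^4$ and a remainder $D'$. Let
\[
h_l=\max_{Z'\in\cF(Z,\beta^l)}g_j(Z';D'),
\]
where an empty maximum is $0$. Averaging over the split and the noise, set
\begin{equation}\label{eq:recursion}
g_{j+1}(Z;D)=\E\big[\mathbf 1_{\{D'\text{ good}\}}h_1\big]=\E\Big[\mathbf 1_{\{D'\text{ good}\}}\frac{h_1+h_2+h_3+h_4}4\Big].
\end{equation}
By induction, $g_j(UZ;UD)=g_j(Z;D)$, and goodness is $\G$-invariant.

For a pool of fresh samples let $x_j=\sup_Z\E\,\Phi_j(g_j(Z;D))$. Convexity, (c) and Markov's inequality give
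\begin{equation}\label{eq:basic}
x_0\le2n^{-K},\qquad \E X_j(Z;D)\le x_j,\qquad \bbP\{D\text{ is not good}\}\le3Mx_j .
\end{equation}

\textbf{Step 4: $x_{j+1}\le500x_j$.} Order the four values as $h_{(1)}\ge\dots\ge h_{(4)}$. Then
\[
\frac{12}{11}\cdot\frac{h_1+\dots+h_4}4\le\frac6{11}\big(h_{(1)}+h_{(3)}\big)\le\max\Big\{h_{(1)},\frac65h_{(3)}\Big\}.
\]
Since $\Phi_{j+1}(h)=\Phi_j(12h/11)$, Jensen's inequality in \eqref{eq:recursion} gives
\begin{equation}\label{eq:split}
\E\,\Phi_{j+1}(g_{j+1}(Z;D))\le4\,\E\,\Phi_j(h_1)+4\,\E\Big[\mathbf 1_{\{D'\text{ good}\}}\Phi_j\big(\tfrac65\min_{l\le3}h_l\big)\Big].
\end{equation}
On the right side, the blocks and $D'$ are independent and fresh. Bounding a maximum by a sum, (a) gives $\E\,\Phi_j(h_1)\le3x_j$.

In the same way, we bound the second term by a sum over triples $(Z_1,Z_2,Z_3)$ with $Z_l\in\cF(Z,\beta^l)$. Write $f_l=\Phi_j(g_j(Z_l;D'))$. Bernoulli's inequality and the binomial expansion give, respectively,
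\[
\Phi_j(\tfrac65h)\le(1+\Phi_j(h))^{6/5}-1\le2\Phi_j(h)+2\Phi_j(h)^{6/5},\qquad \Phi_j(\tfrac65h)\le(\tfrac65)^q\,\Phi_j(h).
\]
Thus a separated triple contributes at most $2f_1+2(f_1f_2f_3)^{2/5}$, and any other triple contributes at most $(6/5)^qf_1$.

The triples are independent of $D'$. By Step 1, the nonseparated ones contribute at most $(6/5)^qe^{-c_1n}x_j\le x_j$ in expectation. By (a), the terms $2f_1$ contribute at most $54x_j$.

For the product terms, replace $D'$ by $U^{-1}D'$, where $U$ is independent and uniform on $\G$. This preserves the law and the goodness of $D'$, and it replaces $Z_l$ by $UZ_l$ in $f_l$. By Lemma~\ref{lem:bl}, the average over $U$ is at most $\prod_lX_j(Z_l;D')^{2/5}$. We may now drop the separation condition. Put
\[
S(D')=\E_\beta\sum_{Z'\in\cF(Z,\beta)}X_j(Z';D').
\]
By independence of the blocks and H\"older's inequality, the expected sum of the products given $D'$ is at most
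\[
\Big(\E_\beta\sum_{Z'\in\cF(Z,\beta)}X_j(Z';D')^{2/5}\Big)^3\le3^{9/5}S(D')^{6/5}.
\]
If $D'$ is good, then $S(D')\le1$ by \eqref{eq:dominate} and (a), so this is at most $8S(D')$. Also $\E S(D')\le3x_j$ by \eqref{eq:basic}. The terms $2(f_1f_2f_3)^{2/5}$ therefore contribute at most $48x_j$. Substituting in \eqref{eq:split},
\[
x_{j+1}\le12x_j+4(1+54+48)x_j\le500x_j .
\]

\textbf{Step 5: all starting points.} To each of $\beta_1,\dots,\beta_R$ attach three spare blocks, filled from the unused positions of the random order. Let $D_j$ be the unordered pool formed by $\omega$, the last $j$ of the blocks $\beta_i$, and their spares.

Given the data, $D_R,\dots,D_j$ and the run up to $Y_{R-j}$, the arrangement of $D_j$ is uniform. By induction on $j$ using \eqref{eq:recursion}, the conditional probability that the run fails and that $D_0,\dots,D_{j-1}$ are all good is at most $g_j(Y_{R-j};D_j)$.

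Whatever $W_0$ is, the conditional density of $Y_0$ with respect to the uniform probability measure $\pi$ on $\cB$ is at most $n^{C'n}$. Also $(\lambda_Rh)^q\le\Phi_R(h)$. Therefore
\[
\E_{G_0}\,g_R(Y_0;D_R)\le\Gamma:=\frac1{\lambda_R}\Big(n^{C'n}\int\Phi_R\big(g_R(Z;D_R)\big)\,d\pi(Z)\Big)^{1/q}.
\]
So, given the data, every run fails with probability at most
\begin{equation}\label{eq:final}
\E\Big[\Gamma+\sum_{j<R}\mathbf 1_{\{D_j\text{ not good}\}}\ \Big|\ \text{data}\Big].
\end{equation}
This bound does not depend on the run. Put $\bar x=2\cdot500^Rn^{-K}$, so that $x_j\le\bar x$ for $j\le R$. The expectation of \eqref{eq:final} is at most
\[
q\,(11/12)^R\,n^{C'n/q}\,\bar x^{1/q}+3MR\,\bar x .
\]
Since $n/q$ is bounded, we can choose $R=\lceil C\log n\rceil$ so that $q(11/12)^Rn^{C'n/q}\le n^{-2\alpha}/2$. Then $500^R$ is polynomial in $n$, and we can choose $K$ so that $\bar x\le1$ and $3MR\bar x\le n^{-2\alpha}/2$. Markov's inequality completes the proof.
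\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:transfer}]
Take $N$ and $c_0$ from Lemma~\ref{lem:turn}. Run \eqref{eq:general} from $Z$ along $\beta$. Let $\cF(Z,\beta)$ consist of the final state if all earlier states avoid $\cT$, and let it be empty otherwise. Let $\phi(Z,\omega)$ indicate that the trajectory from $Z$ along $\omega$ lies in $\cE$. Then (a) is immediate, (b) is Lemma~\ref{lem:turn}, and (c) is the hypothesis on $\cE$. There is nothing to prove if $Z^{(0)}\in\cT$. Otherwise apply Proposition~\ref{prop} with $Y_j=Z^{(1+jN)}$ and $t_0=1+RN$.
\end{proof}

\section{Proofs for Phase Retrieval}

\subsection{Behavior on Fresh Samples}

Here $\cX=\mathrm{span}(x)$ and $p=1$. A step \eqref{eq:step} replaces $a^*z$ by a number of modulus $y\le\|a\|$. Whatever phase is used, the new point $z'$ satisfies
\begin{equation}\label{eq:norm}
y^2/\|a\|^2\le\|z'\|^2\le\|z\|^2+1 .
\end{equation}

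\emph{Verification of (A2).} Write $z'=z+ra/\|a\|^2+\delta G$, where $\delta=0$ is allowed. Assumption (A2) holds as soon as
\begin{equation}\label{eq:smallball}
\bbP\{|r|\ge c\|z^\perp\|\}\ge c .
\end{equation}
Indeed, with constant probability the component of $z'$ along $z^\perp$ is then at most $C(|r|+\delta)$, while its component orthogonal to $x$ and $z^\perp$ has norm at least $c(|r|+\delta)/\sqrt n$.

For \eqref{eq:step}, any choice of phase gives $|r|\ge\big||a^*z|-y\big|$. Given $a^*x$, the variable $a^*z$ is Gaussian with variance $\|z^\perp\|^2$. So \eqref{eq:smallball} holds for every $z$.

\begin{lemma}\label{lem:drift}
Fix $B$, and let $\F$ be $\R$ or $\C$. There are constants $\Lambda,H,c>0$ such that
\[
V(z)=\frac{\dist^2(z,x)+\Lambda(\|z\|^2-1)^2}{\big(|x^*z|^2+H(1+\|z\|^2)/n\big)^{1/2}}
\]
satisfies $\E V(z')\le(1-c/n)V(z)$ for a fresh step \eqref{eq:step}, whenever $0<\|z\|\le n^B$.
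\end{lemma}

\begin{proof}
Multiply $x$ by a phase so that $s=x^*z\ge0$, and put $\rho=\|z\|$ and $\tau=s/\rho$. The step is unchanged if the sample is rescaled, so we take $\|a\|^2=n$. With $u=a^*z$ and $v=a^*x$,
\[
n\,\Delta\rho^2=|v|^2-|u|^2,\qquad n\,\Delta s=\big(|v|\ph(u)-u\big)\bar v .
\]
The means are $1-\rho^2$ and $b-s$, where $b=b(\tau)=\E\,\bar v|v|\ph(u)$. By homogeneity $b$ can be computed with Gaussian $a$. The Hermite (real) or Laguerre (complex) expansion gives
\[
b(\tau)=b_0\,\tau\,{}_2F_1\big(-\tfrac12,\tfrac12;b_1;\tau^2\big),\qquad (b_0,b_1)=\big(\tfrac4\pi,\tfrac32\big)\text{ or }\big(\tfrac{3\pi}8,2\big),
\]
respectively. All Taylor coefficients after the first are nonpositive, $b(1)=1$, and $b_0>7/6$. Hence
\begin{equation}\label{eq:b}
b(\tau)\ge\tau+\tau(1-\tau^2)/6 .
\end{equation}

Let $W=\|z-x\|^2+\Lambda(\rho^2-1)^2$ and $Q=|s|^2+H(1+\rho^2)/n$. Then $V(z)=WQ^{-1/2}$ and $V(z')\le(W+\Delta W)(Q+\Delta Q)^{-1/2}$. Let $\zeta$ be one plus the norm of the projection of $a$ onto $\mathrm{span}(x,z)$; it is sub-Gaussian. The bounds $\big||v|\ph(u)-v\big|\le2|u-v|$ and $(1+\rho)\|z-x\|\le C\sqrt W$ give
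\[
|\Delta W|/W\le C\zeta^4/n,\qquad |\Delta Q|/Q\le C\zeta^4/\sqrt n .
\]
Also $(Q+\Delta Q)/Q\ge n^{-C}$, so the event $\zeta>\log n$ is negligible. A second-order Taylor expansion yields, uniformly in $z$,
\[
n\big(\E V(z')/V(z)-1\big)\le D_1+D_2+o(1),
\]
where
\begin{align*}
D_1&=\frac{-(\rho-1)^2+2(1-\rho)(1-\tau)-2(b-\tau)-2\Lambda(\rho^2-1)^2}{(\rho-1)^2+2\rho(1-\tau)+\Lambda(\rho^2-1)^2},\\
D_2&=\theta\Big(1-\frac bs\Big)+(1-\theta)\Big(\frac{(3\theta-1)\chi}H+\frac{\rho^2-1}{2(1+\rho^2)}\Big).
\end{align*}
Here $\theta=s^2/Q\in[0,1]$ and $\chi=n^2\E|\Delta s|^2/(2+2\rho^2)\le C$. The first term of $D_2$ is zero if $s=0$, and the case $z=x$ is trivial. By \eqref{eq:b},
\[
D_2\le\min\{1,|\rho-1|\}+C/H .
\]
Choose $H$ large, then $\kappa\ll1/H$, and then $\Lambda$ large. There are three cases.
\begin{itemize}
\item If $|\rho-1|>\kappa$, the terms with $\Lambda$ dominate $D_1$. So $D_1\le-3/2$, while $D_2\le5/4$.
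\item If $|\rho-1|\le\kappa$ and $\tau\ge1/2$, then $b-\tau\ge(1-\tau)/8$. So $D_1\le-1/10$, while $D_2\le1/20$.
\item If $|\rho-1|\le\kappa$ and $\tau<1/2$, then $D_1\le2\kappa$ and $b/s\ge1.1$. Moreover $\chi\ge c$, because $\E|v|^2(|v|-|u|)^2$ is bounded below on this range. Thus
\[
D_2\le-\theta/10+C\theta/H-(1-\theta)c/H+\kappa\le-c/H+\kappa .
\]
\end{itemize}
In each case $D_1+D_2$ is at most a negative constant.
\end{proof}

On a ball of polynomial radius, $V$ is at most polynomial in $n$, and $V\ge n^{-C}\dist^2(\cdot,x)$. So Lemma~\ref{lem:drift}, \eqref{eq:norm} and Markov's inequality have the following consequence. From any nonzero point of polynomially bounded norm, and for any fixed $B'$, the online run satisfies
\begin{equation}\label{eq:online}
\bbP\big\{\dist(z^{(T_1)},x)>n^{-B'}\big\}\le1/n,\qquad T_1=\lceil Cn\log n\rceil .
\end{equation}

\subsection{Proof of Theorem~\ref{th:complex}}\label{app:complex}

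Let $\cT=\{\dist(z,x)\le n^{-\alpha}\}\cup\{\|z\|\ge n^{\alpha+1}\}$. Assumption (A1) follows from \eqref{eq:norm} for large $B$, and (A2) was verified above.

Outside $\cT$ we have $V\ge n^{-C}$. On the ball of radius $2n^{\alpha+1}$, the function $V$ is $n^C$-Lipschitz. Both exponents depend only on $\alpha$. For large $B$, the inequality of Lemma~\ref{lem:drift} therefore holds outside $\cT$ with the noise included, and with $c/2$ in place of $c$. The origin is left in one step. Hence the online run enters $\cT$ within $Cn\log n$ steps with probability at least $1-1/n$.

Now apply Corollary~\ref{cor}. By \eqref{eq:norm}, a run with $\|z^{(0)}\|\le n^\alpha$ cannot reach norm $n^{\alpha+1}$ in $O(n\log n)$ steps. So it enters the first part of $\cT$. \qed

\subsection{Proof of Theorem~\ref{th:real}}\label{app:real}

Put $\varepsilon=n^{-2\alpha-10}$, $B=2\alpha+12$ and $\delta=n^{-B}$. The idea is to follow the exact algorithm by a noisy copy whose sign is chosen by an adversary at near-ties.

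\textbf{Branches.} Call a step from $z$ a \emph{tie} if $|a^Tz|\le\varepsilon\|a\|$. A \emph{branch} follows \eqref{eq:step}, but may use either sign at a tie. A \emph{random branch} tosses a fair coin at each tie. Let $L$ be its number of ties during at most $n^2$ fresh steps. We claim that $\E4^L\le5$.

Call a step \emph{exceptional} if $y\le\sqrt\varepsilon\|a\|$, or if $z\ne0$ and $|a^Tz|\le\sqrt\varepsilon\|a\|\|z\|$. Given the past, this has probability at most $C\sqrt{n\varepsilon}\le n^{-4}$. By \eqref{eq:norm}, every tie after the first step either is exceptional or immediately follows an exceptional step. Hence $\E4^L\le4(1+16n^{-4})^{n^2}\le5$.

Given the samples, a branch with $L$ ties is chosen with probability $2^{-L}$. By the Cauchy--Schwarz inequality, for any property of branches,
\begin{equation}\label{eq:count}
\E\,\#\{\text{branches with the property}\}\le\big(5\,\bbP\{\text{the random branch has it}\}\big)^{1/2}.
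\end{equation}

\textbf{Conditions (a)--(c).} Take $N$ from Lemma~\ref{lem:turn}. Let $\cF(z,\beta)$ list $w+\delta G$ over the endpoints $w$ of the branches along $\beta$ with $\|w\|\le n^B$. Condition (a) follows from \eqref{eq:count}.

The random branch, followed by the addition of $\delta G$, is an equivariant Markov chain. Its first $N$ steps satisfy (A2) with $\cT=\emptyset$. So Lemma~\ref{lem:turn} and \eqref{eq:count} give (b), with a smaller $c_0$.

Take $R$ and an integer $K$ from Proposition~\ref{prop}, with $\alpha+1$ in place of $\alpha$. Let $T=3K(T_1+1)$, where $T_1$ is given by \eqref{eq:online} for accuracy $\varepsilon$ and initial norm at most $3n^B$. Let $\phi(z,\omega)=1$ if some branch along $\omega$ never comes within $\varepsilon$ of $\pm x$.

Split $\omega$ into $3K$ segments of equal length. In each segment, with conditional probability at least $1-1/n$, the random branch has no tie after the first step. By \eqref{eq:online}, it comes within $\varepsilon$ of $\pm x$ with conditional probability at least $1-2/n$. Thus \eqref{eq:count} gives $\E\phi\le(5(2/n)^{3K})^{1/2}\le n^{-K}$, which is (c).

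\textbf{The noisy copy.} Start a copy $\tilde z$ at $z^{(1)}+\delta G_0$. At each step, project it onto the same hyperplane as the exact iterate $z$. At the end of each block, add $\delta G$. Projections do not increase distances, so $\|\tilde z-z\|\le(R+1)n\delta\le\varepsilon$ at all times.

If $a^Tz$ and $a^T\tilde z$ have different signs, then the step is a tie for $\tilde z$. The copy therefore follows a branch in every block and in the test. By \eqref{eq:norm}, its norm stays below $n^B$. Proposition~\ref{prop} now applies to all $z^{(0)}$ at once. Outside events of probability $n^{-\alpha-1}$ for the data and for the order, the exact iterate comes within $2\varepsilon$ of $\pm x$ by time $1+RN+T$. Choose $t_0=\lceil Cn\log n\rceil\ge1+RN+T$; then $m\ge4t_0$ gives the required sample size.

\textbf{Geometric convergence.} With probability $1-O(n^{-\alpha-1})$, the data have two further properties:
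\begin{itemize}
\item[(i)] $y_i>2\varepsilon\|a_i\|$ for all $i$;
\item[(ii)] for every unit vector $h$, at least $3m/4$ indices satisfy $|a_i^Th|\ge c\|a_i\|/\sqrt n$.
\end{itemize}
Property (i) follows from a union bound and $m\le n^\alpha$. Property (ii) follows from the Vapnik--Chervonenkis inequality for slabs, whose VC dimension is $O(n)$.

Suppose that $h=z-x$ has $\|h\|\le2\varepsilon$; the case of $-x$ is the same. By (i), all signs are correct, so the next step projects $h$ onto $a_i^\perp$. Hence $\|h\|$ never increases again.

In the first half of any pass, (ii) leaves at least $m/4$ unread indices with $|a_i^Th|\ge c\|a_i\|\|h\|/\sqrt n$. Each such step therefore reduces the conditional mean of $\|h\|^2$ by a factor $1-c/n$. Since $t_0\le m/4$, at least a third of the steps between $t_0$ and $t$ lie in the first half of a pass. The maximal inequality for nonnegative supermartingales gives
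\[
\|h^{(t)}\|^2\le4\varepsilon^2n^{\alpha+1}(1-c/n)^{(t-t_0)/3}\qquad\text{for all }t\ge t_0,
\]
with probability at least $1-n^{-\alpha-1}$. This proves the theorem. \qed

\section{Proof of Theorem~\ref{th:single}: Single-Index Problems}\label{app:single}

Let $\cT=\{z\ne0:|x^T\hat z|\ge s_*\}$. Assumption (A1) is immediate. Since $|\psi|\le1$ and $\E\psi^2\ge\kappa$, we have $\psi^2\ge\kappa/2$ with probability at least $\kappa/2$. The argument following \eqref{eq:smallball} then gives (A2).

The origin is left in one step. For $z\ne0$ outside $\cT$, put $s=x^T\hat z$. The noise changes $s$ by $O(n^{-3})$. Expanding the normalization in \eqref{eq:sgd} and using $\eta\le\kappa$,
\[
n\,s\,\E\Delta s\ge\eta\,s\,d(s)-\eta^2s^2/2-C|s|/n\ge\eta\kappa s^2/2-C|s|/n .
\]
Let $\chi=n^2\E(\Delta s)^2/2\le C$, $Q=s^2+H/n$ and $\theta=s^2/Q$. The Taylor expansion used in Lemma~\ref{lem:drift} gives
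\[
n\Big(\frac{\E(Q+\Delta Q)^{-1/2}}{Q^{-1/2}}-1\Big)\le-\frac{\eta\kappa\theta}2+\frac{(1-\theta)(3\theta-1)\chi}H+o(1).
\]
For large $H$, the right side is at most $-\eta\kappa\theta/4-(1-\theta)\chi/H+o(1)$.

If $\theta\le1/2$, then $s=o(1)$ and
\[
2\chi=\eta^2\,\E\big[\psi^2(a^Tx-s\,a^T\hat z)^2\big]+o(1)\ge c .
\]
The last bound holds because $\psi^2\ge\kappa/2$ with probability at least $\kappa/2$, while the other factor is the square of a Gaussian variable with variance $1-o(1)$.

So for every $\theta$, the mean of $Q^{-1/2}$ contracts by a factor $1-c/n$ at each step outside $\cT$. Since $1/2\le Q^{-1/2}\le\sqrt n$, the online run enters $\cT$ within $Cn\log n$ steps with probability at least $1-1/n$. Corollary~\ref{cor} completes the proof. \qed

\end{document}
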